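# Optimal Precision Requirements as Non-Monetary Incentives in Data Analytics Projects

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimates computed from personal data benefit a whole population, while the privacy costs fall on the contributors. Chessa, Grossklags and Loiseau showed that an analyst who cannot pay for data still gains from imposing a minimum precision on contributions. They optimized this level for identical agents and conjectured an optimal level for heterogeneous agents.

We allow arbitrary restrictions of the admissible precisions. For heterogeneous agents with convex costs, we determine the smallest variance that a publicly announced restriction can guarantee, and we approach it in dominant strategies. Up to one data point, the gain in precision is at most the golden ratio, and this constant is sharp. The conjectured level is not optimal, and in some populations no common requirement yields an asymptotic gain.

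We then show that randomness removes this barrier. A lottery over the solicited agents, or a mixed equilibrium among identical agents, brings the expected variance arbitrarily close to that of unperturbed data. When the analyst has a prior, we quantify how weak it must be for each approach to work.

## I. Introduction

### A. Background

Hospitals and online services hold personal records that could answer questions of public interest. Individuals who control the release of these records face a tradeoff.

On the one hand, they gain from an accurate answer, whether or not they contribute. On the other hand, a precise disclosure harms their privacy. They therefore add noise and rely on the data of others. With $n$ agents and a privacy cost that grows as the $k$-th power of the precision, the equilibrium variance is of order $n^{-(k-1)/(k+1)}$ instead of $1/n$ [1], [4].

Chessa, Grossklags and Loiseau [1] proposed a simple remedy: each agent must either refuse or meet a minimum precision. Their main results (Theorems 3 and 6 of [1]) state that a suitable common minimum strictly improves the estimate. For identical agents with monomial costs, the asymptotic gain is $k^{1/(k+1)}<1.33$. For heterogeneous agents, the result requires ordered marginal costs, and the optimal level is left as a conjecture.

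### B. Problem Statement and Approach

We ask how much the analyst can obtain from the best possible restriction of the agents' choices. We keep the model of [1]. The analyst pays nothing, uses all the data she receives, and publishes one estimate for everybody. We compare restrictions that are announced publicly with restrictions drawn at random, of which each agent sees only her own part.

### C. Contributions

We first solve the analyst's problem for public restrictions, without any ordering of the costs. The optimal guarantee can be approached in dominant strategies and approximated in polynomial time (Theorem 2). Its total precision $\Lambda^{\rm opt}$ satisfies
$$\Lambda^*<\Lambda^{\rm opt}\le \tfrac{1+\sqrt5}{2}\,\Lambda^*+1/\sigma^2,$$
where $\Lambda^*$ is the unrestricted equilibrium precision and $\sigma^2$ is the variance of one unperturbed record. The constant is sharp (Theorem 3). Under a regularity condition, personal minimum levels given by one scalar equation are optimal (Theorem 4). We also disprove the optimality of the level conjectured in [1] (Proposition 1).

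We then improve the rate. For identical agents, a menu with three precision levels has a unique symmetric equilibrium, whose expected variance approaches $\sigma^2/n$ (Theorem 1). For arbitrary agents, a lottery over the solicited set does the same in dominant strategies, without knowledge of the costs (Theorem 5).

These two results use the fact that, as in [1], the estimation cost is unbounded when data are scarce. We therefore also study an analyst with a prior, for whom this cost is bounded. We find the exact asymptotic optimum over mixed equilibria for identical monomial costs (Theorem 6). We also determine the optimum over all randomized restrictions, for arbitrary convex privacy costs, up to a factor of two (Theorem 7).

### D. Roadmap

Section II discusses earlier work and Section III sets up the model. Sections IV and V treat homogeneous and heterogeneous agents. Section VI introduces the prior, and Section VII concludes. The Appendix contains the proofs.

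## II. Related Work

The estimation game originates with Ioannidis and Loiseau [2], and the closest work to ours is [1]. Gast et al. [3] show that other linear unbiased estimators can beat generalized least squares at equilibrium, but only by a factor independent of $n$. Roussillon et al. [4] establish the degraded convergence rate for linear regression. We keep the estimator and change the rate through the agents' admissible actions.

A second line of research makes accuracy excludable. Karimireddy, Guo and Jordan [5] and Chen, Zhu and Kandasamy [6] give poorer information to agents who contribute little. In Bassily et al. [7], only coalition members benefit from the pooled data. Provision-point mechanisms [8] instead withhold the good when contributions fall short. Our analyst can do neither.

Restricting choices is also a theme in public economics. Barbieri and Malueg [9] compare rigid and flexible donation schemes. Pushing an agent to indifference with a single offer goes back to Romer and Rosenthal [10]. Kartik, Kleiner and Van Weelden [11] show that restricting a veto player's menu does not help when the density of her ideal point is decreasing. Proposition 1(ii) adapts this idea to interacting agents.

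Finally, our mixed equilibria resemble the volunteer's dilemma [12], and Gradstein and Nitzan [13] observed that symmetric mixed equilibria can overprovide a public good. Our lottery is a form of private mediation [14]. Uncertainty about one's role has been used to induce effort in [15], with monetary rewards. We determine how much these devices achieve in the estimation game.

## III. The Model

### A. The Data and the Analyst's Estimation

Each agent in $N=\{1,\dots,n\}$, $n\ge2$, holds an independent observation with a common unknown mean and variance $\sigma^2$. Agent $i$ releases an unbiased noisy version with precision (inverse variance) $\lambda_i\in[0,b]$, where $b=1/\sigma^2$. The value $0$ is a refusal.

For a vector $\lambda$, write $|\lambda|=\sum_i\lambda_i$. The analyst observes the precisions and computes the precision-weighted average. Its variance is $1/|\lambda|\ge\sigma^2/n$.

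### B. The Estimation Game $\Gamma$

Agent $i$ minimizes the expectation of
$$J_i(\lambda)=c_i(\lambda_i)+G(|\lambda|),\qquad G(t)=F(1/t),\quad G(0)=\infty .$$
The following assumptions are weaker than those of [1] and include $F(v)=v$.

**Assumption 1.** Each privacy cost $c_i:[0,b]\to\mathbb R_+$ is continuously differentiable and strictly convex, with $c_i(0)=c_i'(0)=0$.

**Assumption 2.** The function $F:[\sigma^2/n,\infty)\to\mathbb R_+$ is continuously differentiable, convex and strictly increasing.

Let $g(t)=-G'(t)=F'(1/t)/t^2$ be the marginal benefit of precision. The game has the strictly convex potential $\Phi(\lambda)=\sum_ic_i(\lambda_i)+G(|\lambda|)$ [2]. Its unique pure equilibrium $\lambda^*$, with total $\Lambda^*$, is characterized by
$$c_i'(\lambda_i^*)=g(\Lambda^*),\quad\text{or}\quad \lambda_i^*=b\ \text{ and }\ c_i'(b)\le g(\Lambda^*). \tag{1}$$
We assume $\Lambda^*<nb$, since otherwise there is nothing to improve.

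### C. The Restricted Game $\Gamma(M)$

A *menu* is a compact subset of $[0,b]$ that contains $0$. A *public restriction* is an announced profile of menus $M=(M_i)_{i\in N}$. In the game $\Gamma(M)$, agent $i$ chooses $\lambda_i\in M_i$. The mechanism $\Gamma(S,\eta)$ of [1] gives the menu $\{0\}\cup[\eta,b]$ to the solicited agents $S$, and $\{0\}$ to the others.

In a *randomized restriction*, the analyst commits to a finitely supported distribution over profiles $M$. Each agent knows this distribution, observes only her own menu, and minimizes her conditional expected cost. A *solicitation lottery* is the special case in which a random set $S$ is drawn and each $i\in S$ is offered $\{0,x_i\}$, for a fixed level $x_i$.

## IV. The Homogeneous Agent Case

In this section, $c_i=c$ for all $i$.

### A. The Minimum Precision Level in the Homogeneous Case

Let $\eta^*(n)$ be the largest $\eta\le b$ with $c(\eta)\le G((n-1)\eta)-G(n\eta)$. Theorem 3 of [1] states that $S=N$ and $\eta=\eta^*(n)$ minimize the variance among the games $\Gamma(S,\eta)$.

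This statement needs an additional hypothesis. A single solicited agent accepts $\eta=b$, whereas $n\eta^*(n)<b$ if $c$ is multiplied by a large constant. Theorem 4 below gives a sufficient condition, under which $\eta^*(n)$ is optimal among the pure equilibria of *all* public restrictions.

### B. The Three-Level Menu in the Homogeneous Case

Mixed equilibria can do much better. We offer each agent a token level $\varepsilon$ and full precision, with nothing in between.

**Theorem 1.** *Give every agent the menu $\{0,\varepsilon,b\}$. For all sufficiently small $\varepsilon>0$, the game has a unique symmetric equilibrium, possibly mixed. No agent refuses in it, and its expected variance tends to $\sigma^2/n$ as $\varepsilon\to0$.*

Each agent insures herself against the event that all the others choose the token level. As that event becomes more harmful, equilibrium makes it rarer, and its contribution to the expected variance vanishes. Symmetry matters here, since the pure equilibria of the same game obey Theorem 3.

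### C. The Special Case with Monomial Privacy Costs and Linear Estimation Cost

Let $c(\lambda)=\gamma\lambda^k$ with $k\ge2$, let $F(v)=v$, and let $n$ be large. The unrestricted variance is $(\gamma k)^{1/(k+1)}n^{-(k-1)/(k+1)}$. The level $\eta^*(n)$ divides it by $(kn/(n-1))^{1/(k+1)}$ [1]. Theorem 1 divides it by a factor approaching
$$b\,(\gamma k)^{1/(k+1)}\,n^{2/(k+1)},$$
which grows without bound in $n$ and is the largest possible.

## V. The Heterogeneous Agent Case

### A. The Optimal Public Restriction

Call $x\in[0,b]^n$ *sustainable* if every agent with $x_i>0$ weakly prefers $x_i$ to refusing:
$$c_i(x_i)\le G(|x|-x_i)-G(|x|). \tag{2}$$
Let $\Lambda^{\rm opt}$ be the largest total of a sustainable profile.

**Theorem 2.**

*(i) Every game $\Gamma(M)$ has a pure equilibrium, and each of its pure equilibria has total at most $\Lambda^{\rm opt}$.*

*(ii) If $x$ is sustainable and $0<\delta<1$, then accepting is strictly dominant for each agent with $x_i>0$ under the menus $\{0,(1-\delta)x_i\}$.*

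*(iii) A sustainable profile with total at least $(1-\delta)\Lambda^{\rm opt}$ can be computed with a number of operations and cost evaluations polynomial in $n$ and $1/\delta$.*

Thus $1/\Lambda^{\rm opt}$ is the infimum of the variances that a public restriction can guarantee at every equilibrium. This holds for pure, mixed and correlated equilibria alike.

We next locate $\Lambda^{\rm opt}$ to within one data point. Let $a_i(x)=c_i(x)/x$ be the *average* privacy cost, with $a_i(0)=0$, and let $s_i(p)=\max\{x\in[0,b]:a_i(x)\le p\}$. Consider the equation
$$t=\sum_i s_i(g(t)), \tag{3}$$
which is the equilibrium condition (1) with average costs in place of marginal costs. Let $\varphi=(1+\sqrt5)/2$.

**Theorem 3.** *Equation (3) has a unique solution $\Lambda^a\in(0,nb]$, and the profile $x_i^a=s_i(g(\Lambda^a))$ is sustainable. Moreover,*
$$\Lambda^*<\Lambda^a\le\Lambda^{\rm opt}\le\Lambda^a+b\qquad\text{and}\qquad\Lambda^a\le\varphi\Lambda^*.$$
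*There are homogeneous instances with $\Lambda^*/b\to\infty$ and $\Lambda^{\rm opt}/\Lambda^*\to\varphi$.*

Theorem 3 extends the strict improvement of [1] to unordered costs. It also bounds what any refinement of that mechanism can guarantee: in a large study, the variance falls by at most about $38\%$.

### B. Personal Minimum Precision Levels

When no single agent matters too much, the optimum has a simple form.

**Assumption 3.** We have $\Lambda^*>b$, and there is $\kappa>1$ such that $xc_i'(x)\ge\kappa c_i(x)$ for all $i$ and $x$, and $g(t-b)<\kappa g(t)$ for all $t\in[\Lambda^*,nb]$.

For $F(v)=v$ and monomial costs of degree at least two, it suffices that $\Lambda^*>(2+\sqrt2)b$. Four unperturbed records' worth of precision is therefore enough. Define
$$\eta_i(t)=\max\{x\in[0,b]:c_i(x)\le G(t-x)-G(t)\}.$$

**Theorem 4.** *Under Assumption 3, $\Lambda^{\rm opt}$ is the unique solution of $t=\sum_i\eta_i(t)$ in $[\Lambda^*,nb]$. There are levels $y_i$, arbitrarily close to $\eta_i(\Lambda^{\rm opt})$, such that $y$ is the unique pure equilibrium under the menus $\{0\}\cup[y_i,b]$. For homogeneous agents these levels are equal, and $\Lambda^{\rm opt}=n\eta^*(n)$.*

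### C. The Solicitation Lottery

The preceding results require the analyst to know the costs. She needs no such knowledge if she draws the solicited set at random and, unlike in [1], does not announce it.

**Theorem 5.** *Let $0<\delta<1$ and set the minimum precision to $\eta=b$. Solicit all agents with probability $1-\delta$, and otherwise one uniformly chosen agent. For all privacy costs, accepting is strictly dominant, and the expected variance is*
$$(1-\delta)\,\sigma^2/n+\delta\sigma^2 .$$

The choice $\delta=n^{-2}$ is within a factor $1+1/n$ of the variance of unperturbed data. The incentive comes from the possibility of being the only source, in which case refusing has infinite cost. Section VI-B removes this infinity.

### D. The Special Heterogeneous Case with Monomial Privacy Costs and Linear Estimation Cost

Let $c_i(\lambda)=\gamma_i\lambda^k$ and $F(v)=v$. When the cap $b$ does not bind, (1) and (3) give
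$$\Lambda^a=\Big(\sum_i\gamma_i^{-1/(k-1)}\Big)^{\frac{k-1}{k+1}},\qquad x^a=k^{\frac1{k+1}}\lambda^*. \tag{4}$$
The optimal gain $\Lambda^{\rm opt}/\Lambda^*$ thus lies between $k^{1/(k+1)}$ and $k^{1/(k+1)}+b/\Lambda^*$, however dispersed the $\gamma_i$ are. Common requirements behave differently.

**Proposition 1.** *Let $b=1$ and $k=2$.*

*(i) Let $m=n-1\ge80$, $\gamma_1=\dots=\gamma_m=1$ and $\gamma_n\to\infty$. Under any common minimum level, a pure equilibrium in which all agents contribute has total at most $(m/2)^{1/3}+o(1)$. Soliciting only the first $m$ agents, with a suitable common minimum, gives a unique pure equilibrium with total above $m^{1/3}$.*

*(ii) Let $\gamma_i=n/i$, so that $\Lambda^*=((n+1)/4)^{1/3}$. If all solicited agents receive the same menu, every pure equilibrium has total at most $(1+1/n)^{1/3}\Lambda^*+1$. In contrast, $\Lambda^{\rm opt}\ge2^{1/3}\Lambda^*$.*

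The level conjectured in [1] keeps every agent contributing. By part (i), it is not optimal among the games $\Gamma(S,\eta)$. By part (ii), no other common level or common menu recovers the gain in general.

## VI. Extensions of the Model

We now take $F(v)=v$ and give the analyst an independent unbiased estimate of precision $\tau>0$. The variance and the estimation cost become
$$G(t)=1/(\tau+t),$$
so a project without contributors costs only $1/\tau$. The prior lowers the right side of (2). Pure equilibria of public restrictions therefore still have total at most $\Lambda^{\rm opt}$, where $\Lambda^{\rm opt}$ and $\Lambda^a$ keep their values for $\tau=0$.

### A. Mixed Equilibria in the Presence of a Prior

Let $V_{\rm mix}$ be the infimum of the expected variance over all public restrictions and all their mixed Nash equilibria.

**Theorem 6.** *Let $c_i(\lambda)=\gamma\lambda^k$, with $\gamma$, $b$ and $k\ge2$ fixed. Let $\tau=\tau_n\in(0,1]$, $L=\ln(1/\tau)$ and $H=L/\ln(e+L)$. As $n\to\infty$,*
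$$1/V_{\rm mix}=(1+o(1))\min\big\{nb,\ \max\{\Lambda^a,\ bH\}\big\},\qquad\Lambda^a=(n^{k-1}/\gamma)^{1/(k+1)}.$$

Mixing helps only when $L$ is at least of order $n^{(k-1)/(k+1)}\ln n$. It reaches $\sigma^2/n$ once $L\ge n\ln n$. The phenomenon of Theorem 1 thus requires an extremely weak prior.

### B. Randomized Restrictions in the Presence of a Prior

Lotteries are far more robust. Let $V$ be the infimum of the expected variance over all randomized restrictions and all their equilibria. Define
$$K(x)=\sum_{i:\,x_i>0}c_i(x_i)\min\{1,\tau/x_i\},\qquad\Psi=\min_{x\in[0,b]^n}\big[G(|x|)+K(x)\big],$$
and let $\omega=(n\tau+b)\Psi$.

**Theorem 7.** *For all privacy costs satisfying Assumption 1 and all $\tau>0$,*
$$\Psi/2\le V\le2\Psi.$$
*If $\omega<1$, then also $(1-\sqrt\omega)^2\,\Psi\le V\le\Psi/(1-\omega)$. Both upper bounds are achieved by solicitation lotteries in which accepting is strictly dominant.*

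**Corollary 1.** *Let $c_i(\lambda)=\gamma_i\lambda^k$, with $b$ and $k\ge2$ fixed and all $\gamma_i$ in a fixed compact subset of $(0,\infty)$. Uniformly in $0<\tau\le1$,*
$$V=\Theta\Big(\max\Big\{n^{-1},\ \min\big\{n^{-\frac{k-1}{k+1}},\ n^{\frac2k-1}\tau^{\frac1k}\big\}\Big\}\Big).$$
*If $\tau=o(n^{-2})$, then $V=(1+o(1))\sigma^2/n$.*

Lotteries improve the rate exactly when $\tau=o(n^{-2/(k+1)})$, that is, when the prior is worth much less than one agent's voluntary contribution. In this whole range $\omega\to0$, so Theorem 7 also gives the leading constant.

## VII. Concluding Remarks

Public restrictions can guarantee a gain of at most the golden ratio, up to one data point, and personal requirements attain the best guarantee. An analyst who conceals whom she has solicited can instead approach the accuracy of unperturbed data, provided that her prior is weak.

As in [1], we assume that precisions are observable, and we minimize the variance rather than the agents' total cost. It remains open to close the constant gap in Theorem 7 for strong priors, to extend Theorem 6 to heterogeneous agents, and to treat linear regression.

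## Appendix

### A. Preliminary Facts

By Assumption 1, $a_i$ is continuous and strictly increasing, and $a_i(x)<c_i'(x)$ for $x>0$. By Assumption 2, $g$ is continuous, strictly decreasing and positive on $(0,nb)$. Also, $g(0^+)=G(0^+)=\infty$, and $t^2g(t)$ is non-increasing.

For $x>0$, let
$$B(Q,x)=\frac{G(Q)-G(Q+x)}{x}.$$
For $Q>0$, this is the mean of $g$ over $[Q,Q+x]$. It is therefore strictly decreasing in each argument, and $g(Q+x)<B(Q,x)<g(Q)$. We have $B(0,x)=\infty$. Condition (2) reads $a_i(x_i)\le B(|x|-x_i,x_i)$.

The sustainable set is closed. Indeed, at a limit point with $x_i>0$, condition (2) is trivial if $|x|=x_i$ and follows by continuity otherwise. Hence $\Lambda^{\rm opt}$ is attained. Since $(b,0,\dots,0)$ is sustainable, $\Lambda^{\rm opt}\ge b$.

**Lemma 1.** *If $x$ is sustainable and $0\le y\le x$, then $y$ is sustainable. If also $y\ne x$, then (2) is strict at $y$ for every $i$ with $y_i>0$.*

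*Proof.* For $y_i>0$,
$$a_i(y_i)\le a_i(x_i)\le B(|x|-x_i,x_i)\le B(|y|-y_i,y_i).$$
The first inequality is strict if $y_i<x_i$. The last is strict if $y_i=x_i$ and $y\neq x$. ∎

### B. Proof of Theorem 1

For small $\varepsilon\le b/2$, we have $c(\varepsilon)/\varepsilon<g(nb-b/2)\le B(Q,\varepsilon)$ for all $Q\le(n-1)b$. Thus $\varepsilon$ strictly dominates $0$.

A symmetric profile is then described by the probability $q$ of playing $\varepsilon$. Let $Q$ be the total of the other $n-1$ agents, and put
$$D(q)=\mathbb E[G(Q+\varepsilon)-G(Q+b)],\qquad\Delta=c(b)-c(\varepsilon).$$
The integrand strictly decreases in $Q$, so $D$ is continuous and strictly increasing. For small $\varepsilon$, we have $D(1)\ge G(n\varepsilon)-G(b)>\Delta$. The unique symmetric equilibrium is therefore $q=0$ if $D(0)\ge\Delta$, and the root of $D(q)=\Delta$ otherwise.

If $q=0$, the variance is $\sigma^2/n$. Otherwise,
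$$q^{n-1}\big(G(n\varepsilon)-G(b)\big)\le D(q)\le c(b).$$
Hence $q\to0$ and $q^{n-1}G(n\varepsilon)$ stays bounded. A convex, strictly increasing $F$ grows at least linearly, so $q^{n-1}/(n\varepsilon)$ stays bounded too. Distinguishing whether all, some or none of the agents play $b$, we get
$$\mathbb E\big[1/|\lambda|\big]\le\frac{\sigma^2}{n}+\big(1-(1-q)^n\big)\sigma^2+\frac{q^n}{n\varepsilon}.$$
The last two terms tend to zero. ∎

### C. Proof of Theorem 2

*(i)* If every menu is $\{0\}$, the claim is trivial. Otherwise, the lower semicontinuous function $\Phi$ has a finite minimum on the compact set $\prod_iM_i$. A unilateral deviation changes $J_i$ and $\Phi$ equally, so a minimizer is a pure equilibrium. Every pure equilibrium satisfies (2), because $0\in M_i$.

*(ii)* Let $y=(1-\delta)x$. Whatever the others do, their total $Q$ is at most $|y|-y_i$. By Lemma 1,
$$a_i(y_i)<B(|y|-y_i,y_i)\le B(Q,y_i).$$

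*(iii)* We use the standard rounding scheme for knapsack problems. Round an optimal profile down to multiples of $h=\delta b/n$. By Lemma 1 it stays sustainable, and it loses at most $\delta b\le\delta\Lambda^{\rm opt}$.

For each of the at most $n^2/\delta$ possible positive totals $t$, the constraints decouple. Agent $i$ may take any multiple $x\le\min\{b,t\}$ of $h$ with $c_i(x)\le G(t-x)-G(t)$. Dynamic programming over agents and partial sums finds allowed values that sum to $t$, if they exist, in $O(n^4/\delta^2)$ steps. We return the largest feasible $t$. ∎

### D. Proof of Theorem 3

**Step 1: the solution of (3).** The right side of (3) is continuous and non-increasing in $t$. It is at most $nb$, and equals $nb$ near $0$. So the solution exists and is unique. The profile $x^a$ is sustainable because
$$a_i(x_i^a)\le g(\Lambda^a)<B(\Lambda^a-x_i^a,x_i^a).$$

Since $a_i<c_i'$, condition (1) gives $s_i(g(\Lambda^*))\ge\lambda_i^*$, with strict inequality when $\lambda_i^*<b$. Such an agent exists, so $\Lambda^a>\Lambda^*$.

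**Step 2: the additive bound.** Suppose that $x$ is sustainable and $|x|>\Lambda^a+b$. For every $i$ with $x_i>0$,
$$a_i(x_i)<g(|x|-x_i)<g(\Lambda^a).$$
Then $x\le x^a$, which contradicts $|x|>\Lambda^a$.

**Step 3: the golden ratio.** For every $i$,
$$g(\Lambda^*)(x_i^a-\lambda_i^*)\le c_i(x_i^a)\le g(\Lambda^a)x_i^a.$$
If $\lambda_i^*<b$, the first inequality follows from the tangent to $c_i$ at $\lambda_i^*$. If $\lambda_i^*=b$, its left side is non-positive. Summing, and using that $t^2g(t)$ is non-increasing, we obtain
$$g(\Lambda^*)(\Lambda^a-\Lambda^*)\le g(\Lambda^a)\Lambda^a\le g(\Lambda^*)(\Lambda^*)^2/\Lambda^a.$$
The ratio $r=\Lambda^a/\Lambda^*$ thus satisfies $r(r-1)\le1$, that is, $r\le\varphi$.

**Step 4: sharpness.** Take $b=2$, $F(v)=v$ and $c_i=h_m/n^2$, where $h_m(x)=(1+x^m)^{1/m}-1$ for an integer $m\ge2$. Assumption 1 holds, and $h_m\to(x-1)_+$ uniformly on $[0,2]$ as $m\to\infty$.

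By (1), $\lambda_i^*$ minimizes $h_m(x)+1/x$. It therefore tends to $1$, the unique minimizer of $(x-1)_++1/x$. By (3), $x_i^a$ solves $xh_m(x)=1$, so it tends to $\varphi$. Neither quantity depends on $n$. Letting $m,n\to\infty$ and using Steps 1 and 2 proves the claim. ∎

### E. Proof of Theorem 4

**Step 1: the optimum.** Fix $t\in[\Lambda^*,nb]$ and let $D_t(x)=G(t-x)-G(t)\ge xg(t)$. On $(0,b]$,
$$x\frac{d}{dx}\ln\frac{c_i(x)}{D_t(x)}=\frac{xc_i'(x)}{c_i(x)}-\frac{xg(t-x)}{D_t(x)}\ge\kappa-\frac{g(t-b)}{g(t)}>0.$$
So $c_i/D_t$ increases strictly in $x$, from the limit $0$. It is also continuous in $(x,t)$ and increasing in $t$. Hence $\eta_i$ is positive, continuous and non-increasing.

Since $\lambda^*$ is sustainable, $\sum_i\eta_i(\Lambda^*)\ge\Lambda^*$. Also, $\sum_i\eta_i(nb)\le nb$. The equation therefore has a unique solution $T$, and the profile $\eta=(\eta_i(T))_i$ is sustainable.

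A sustainable $x$ with $|x|>T$ would satisfy $x_i\le\eta_i(|x|)\le\eta_i(T)$ for all $i$, which gives $|x|\le T$. Thus $T=\Lambda^{\rm opt}$. For homogeneous agents, $\eta$ is the largest symmetric sustainable profile, so $T=n\eta^*(n)$.

**Step 2: the levels.** Call $i$ *tight* if (2) is an equality at $\eta$. Every other agent has $\eta_i=b$. Set $y_i=(1-\delta)\eta_i$ for tight agents and $y_i=b$ for the others. Then (2) is strict at $y$ for every agent, by Lemma 1 if some agent is tight and by definition otherwise.

A tight agent satisfies $c_i'(\eta_i)\ge\kappa a_i(\eta_i)\ge\kappa g(T)>g(T-b)$. For small $\delta$, we therefore have $|y|>b$ and
$$c_i'(y_i)>g(|y|-b)\quad\text{for all tight }i. \tag{5}$$

**Step 3: uniqueness.** Let $z$ be a pure equilibrium, which exists by Theorem 2(i). If some agent $j$ refuses, then
$$|z|>|y|-y_j, \tag{6}$$
since otherwise $a_j(y_j)<B(|z|,y_j)$ and she would enter. If nobody refuses, then $|z|\ge|y|$. In both cases, $|z|\ge|y|-b$.

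By (5), a tight agent with $z_i>y_i$ has $c_i'(z_i)>g(|z|)$ and would lower her precision. The other agents cannot exceed $y_i=b$. So $z\le y$, which is incompatible with (6). Nobody refuses, and $z=y$. ∎

### F. Proof of Theorem 5

A solicited agent who accepts pays at most $c_i(b)+G(b)<\infty$. Conditionally on being solicited, she is alone with positive probability. Refusing therefore has infinite expected cost, whatever the others do. When all accept, the variance is $\sigma^2/n$ with probability $1-\delta$, and $\sigma^2$ otherwise. ∎

### G. Proof of Proposition 1

*(i)* Let $z$ be a pure equilibrium with common minimum $\eta>0$ in which all agents contribute. Condition (2) for agent $n$ gives $\gamma_n\eta<g(m\eta)=(m\eta)^{-2}$. Hence $\eta\to0$, uniformly over such equilibria.

If $|z|>\Lambda^*$, each agent with $z_i>\eta$ has $c_i'(z_i)\le g(|z|)<g(\Lambda^*)$, and so $z_i\le\lambda_i^*$. Thus $|z|\le\Lambda^*+n\eta$ in every case, including $\eta=0$. By (4), $\Lambda^*=((m+1/\gamma_n)/2)^{1/3}$, which proves the first claim.

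The first $m$ agents alone satisfy Assumption 3, because $(m/2)^{1/3}>2+\sqrt2$. Theorem 4 gives totals arbitrarily close to $m\eta^*(m)=(m^2/(m-1))^{1/3}>m^{1/3}$.

*(ii)* The value of $\Lambda^*$ and the bound on $\Lambda^{\rm opt}$ follow from (4). Consider a pure equilibrium $z$ with total $X>1$, and let $p=1/(X(X-1))$. Let $u_1<\dots<u_r$ be its positive levels, and let $u_0=0$.

An agent $i$ at level $u_l$ does not gain by moving to $u_{l-1}$. Therefore
$$\frac ni\,(u_l^2-u_{l-1}^2)\le\frac{u_l-u_{l-1}}{X(X-u_l+u_{l-1})}\le p\,(u_l-u_{l-1}).$$
So $z_i\ge u_j$ implies $i\ge n(u_j+u_{j-1})/p$. The number of such agents is at most $f((u_j+u_{j-1})/2)$, where $f(u)=(n+1-2nu/p)_+$. Since $f$ is convex,
$$X=\sum_j(u_j-u_{j-1})\,\#\{i:z_i\ge u_j\}\le\int_0^\infty f(u)\,du=\frac{(n+1)^2p}{4n}.$$
It follows that $(X-1)^3\le X^2(X-1)\le(1+1/n)(\Lambda^*)^3$. ∎

### H. Proof of Theorem 6

Fix a small $\varepsilon>0$, which we send to zero at the end. Write $a(x)=c(x)/x$, and note that $a(\Lambda^a/n)=(\Lambda^a)^{-2}$.

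**Step 1: constructions.** Offer everybody $\{0,x\}$ with $x=(1-\varepsilon)\Lambda^a/n$. For large $n$, we have $a(x)<(\Lambda^a)^{-2}\le(\tau+nx)^{-2}$, so full acceptance is an equilibrium. This gives $1/V_{\rm mix}\ge(1-\varepsilon)\Lambda^a$.

Now consider the values of $n$ with $bH\ge\Lambda^a$, along which $L\to\infty$. Offer $\{0,b\}$ to $m=\min\{n,\lfloor(1-\varepsilon)H\rfloor\}$ agents, and let each refuse with probability $q$. Put $D(q)=\mathbb E[G(Q)-G(Q+b)]$, where $Q/b$ is binomial with parameters $m-1$ and $1-q$.

For large $n$, we have $D(0)<c(b)<D(1)$. So there is an equilibrium with $D(q)=c(b)$. Since $q^{m-1}/(2\tau)\le D(q)$ when $\tau\le b$,
$$q=O(e^{-L/m})=O(L^{-1/(1-\varepsilon)})=o(1/m).$$
The expected variance is
$$\mathbb E\,G(Q+b)+qD(q)\le\frac1{bm(1-q)}+q\,c(b)=\frac{1+o(1)}{bm}.$$
This proves the lower bound on $1/V_{\rm mix}$.

**Step 2: an integral form of the equilibrium condition.** Consider any mixed equilibrium, with independent actions $\lambda_i$. Let $1/U$ be its expected variance, and let $\mu=\mathbb E|\lambda|$. Jensen's inequality gives $U\le1+\mu\le1+nb$.

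It suffices to show that $U\le(1+o(1))bH$ along any sequence with $U\ge(1+\varepsilon)\Lambda^a+1$. Along such a sequence $\mu\ge(1+\varepsilon)\Lambda^a$, and both $\ln\mu$ and $\ln U$ are $\Theta(\ln n)$. All error terms below are uniform in $i$.

For $s\in[0,\infty]$, let $\psi_i(s)=\mathbb Ee^{-s\lambda_i}$, with $\psi_i(\infty)=\Pr[\lambda_i=0]$. Let $\Pi_i=\prod_{j\ne i}\psi_j$. Every point $\xi$ in the support of $\lambda_i$ is at least as good as refusing. Since $G(t)=\int_0^\infty e^{-s(\tau+t)}ds$,
$$c(\xi)\le\int_0^\infty e^{-s\tau}\Pi_i(s)(1-e^{-s\xi})\,ds,\qquad\frac1U=\int_0^\infty e^{-s\tau}\psi_i(s)\Pi_i(s)\,ds. \tag{7}$$
If $\lambda_i\le\beta$ almost surely, concavity of $x\mapsto1-e^{-sx}$ gives
$$-\ln\psi_i(s)\ge1-\psi_i(s)\ge\mathbb E[\lambda_i]\,(1-e^{-s\beta})/\beta. \tag{8}$$

**Step 3: small values of $s$.** Let $\ell=\ln^2n$. By (8) with $\beta=b$, we have $\Pi_i(s)\le e^{-(1-o(1))\mu s}$ on $[0,1/\ln n]$. For larger $s$, we have $\Pi_i(s)\le e^{-\mu/(2\ln n)}$. Hence $\int_0^\ell s\,\Pi_i(s)\,ds\le(1+o(1))/\mu^2$. Using $1-e^{-s\xi}\le\min\{1,s\xi\}$ in (7), we obtain
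$$c(\xi)\le(1+o(1))\frac{\xi}{\mu^2}+T_i,\qquad T_i=\int_\ell^\infty e^{-s\tau}\Pi_i(s)\,ds. \tag{9}$$

Some agent $j$ has a support point $\xi\ge\mu/n$. At this point $a(\xi)\ge(\Lambda^a)^{-2}\ge(1+\varepsilon)^2/\mu^2$. For large $n$, (9) gives
$$T_j\ge\varepsilon\xi/\mu^2\ge\varepsilon/(bn^2).$$

Let $s^*$ be the largest $s\in[0,\infty]$ with $\max_i\Pi_i(s)\ge\tau n^{-3}$. It exists because the $\Pi_i$ are continuous on $[0,\infty]$ and equal $1$ at $0$. For every $i$,
$$\int_{s^*}^\infty e^{-s\tau}\Pi_i(s)\,ds\le n^{-3}. \tag{10}$$
Comparing (10) with the bound on $T_j$ shows that $s^*>\ell$ for large $n$.

**Step 4: a bound for each agent.** We claim that, for every $i$,
$$-\ln\psi_i(s^*)\ge(1-o(1))\,\mathbb E[\lambda_i]\,\frac{\ln U}{b}. \tag{11}$$
If $\lambda_i\le1/\ell$ almost surely, (8) bounds the left side below by $(1-1/e)\,\ell\,\mathbb E[\lambda_i]$. This suffices because $\ln U=o(\ell)$.

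Otherwise, agent $i$ has a support point $\xi>1/\ell$, and (9) gives $T_i\ge\gamma\ell^{-k}/2$. By (10),
$$\int_0^{s^*}e^{-s\tau}\Pi_i(s)\,ds\ge\gamma\ell^{-k}/3.$$
Since $\psi_i$ is non-increasing, (7) yields $1/U\ge\psi_i(s^*)\gamma\ell^{-k}/3$. Thus $-\ln\psi_i(s^*)\ge\ln U-O(\ln\ln n)$. This implies (11), because $\mathbb E[\lambda_i]\le b$.

**Step 5: conclusion.** Choose $i_0$ with $\Pi_{i_0}(s^*)\ge\tau n^{-3}$. Summing (11) over $i\ne i_0$ gives
$$(1-o(1))(\mu-b)\ln U\le b\,(L+3\ln n).$$
Since $\mu\ge U-1$ and $\ln n=o(U)$, we get $U\ln U\le(1+o(1))bL$. Therefore $L\to\infty$ and $U\le(1+o(1))bH$. ∎

### I. Proof of Theorem 7

**Step 1: lower bounds.** Consider any equilibrium of a randomized restriction, with random outcome $\lambda$ and $v=\mathbb E\,G(|\lambda|)$. Given her menu, an agent's action is independent of the others' actions, and it is almost surely at least as good as refusing. Hence
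$$c_i(\lambda_i)\le\mathbb E\big[G(|\lambda|-\lambda_i)-G(|\lambda|)\,\big|\,M_i,\lambda_i\big].$$
We multiply by $\min\{1,\tau/\lambda_i\}$, take expectations and sum over $i$. Using $G(t-x)-G(t)=G(t)\,x/(\tau+t-x)$, we obtain
$$\mathbb EK(\lambda)\le\mathbb E\big[\rho\,G(|\lambda|)\big],\qquad\rho=\sum_i\frac{\min\{\lambda_i,\tau\}}{\tau+|\lambda|-\lambda_i}. \tag{12}$$
Each denominator is at least $\sum_j\min\{\lambda_j,\tau\}$, so $\rho\le1$. It follows that $\Psi\le\mathbb E[G(|\lambda|)+K(\lambda)]\le2v$.

Now let $\omega<1$. We may assume $v\le\Psi$. By Markov's inequality, $\tau+|\lambda|\ge\sqrt\omega/\Psi$ with probability at least $1-\sqrt\omega$. On this event,
$$\rho\le\frac{n\tau\Psi}{\sqrt\omega-b\Psi}\le\sqrt\omega,$$
because $n\tau\Psi+b\Psi=\omega$. Then (12) gives
$$v\ge\mathbb E\big[(1-\rho)G(|\lambda|)+K(\lambda)\big]\ge(1-\sqrt\omega)^2\Psi.$$

**Step 2: a lottery.** For any $x\in[0,b]^n$, let $u=\tau\sum_ia_i(x_i)$. We construct a solicitation lottery in which accepting is strictly dominant and the expected variance is at most
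$$G(|x|)+u. \tag{13}$$
Put $\delta_i=\tau(\tau+x_i)a_i(x_i)$.

Suppose first that $\sum_i\delta_i<1$. With probability $\delta_i$, solicit agent $i$ alone at level $x_i$. With the remaining probability, solicit every $i$ with $x_i>0$ at level $x_i$. Whatever the others do, accepting lowers the ex ante estimation cost of such an agent by more than
$$\delta_i\big(G(0)-G(x_i)\big)=c_i(x_i).$$
Her ex ante privacy cost is at most $c_i(x_i)$, so accepting is strictly dominant. The expected variance is at most $G(|x|)+\sum_i\delta_i/(\tau+x_i)$, which equals (13).

Suppose instead that $\sum_i\delta_i\ge1$. The largest coordinate $x_j$ then satisfies $(\tau+x_j)u\ge1$. If $u\ge1/\tau$, we solicit nobody, and the variance is $1/\tau\le u$. Otherwise $m=1/u-\tau$ lies in $(0,x_j]$, and we solicit $j$ alone at a level $m'<m$. She strictly prefers to accept, because
$$a_j(m')\le\frac u\tau=\frac1{\tau(\tau+m)}<\frac{G(0)-G(m')}{m'}.$$
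The variance $1/(\tau+m')$ tends to $u$ as $m'\to m$, so it is below (13) for $m'$ close to $m$.

**Step 3: a public restriction.** Let $z$ be the unique minimizer of the strictly convex potential $\Phi$ on $[0,b]^n$. Replacing a positive $z_i$ by $0$ strictly increases $\Phi$, so (2) is strict at $z$. By convexity of $G$, accepting is strictly dominant under the menus $\{0,z_i\}$. For every $x$, the resulting variance satisfies
$$G(|z|)\le\Phi(z)\le\Phi(x). \tag{14}$$

**Step 4: upper bounds.** Let $x$ attain $\Psi$. Write $x=x^-+x^+$, where $x^-$ keeps the coordinates that are at most $\tau$ and $x^+$ keeps the others. Applying (14) to $x^-$ gives variance at most $G(|x^-|)+K(x^-)$. Applying (13) to $x^+$ gives at most $G(|x^+|)+K(x^+)$.

One of the two totals is at least $|x|/2$, and $G(|x|/2)\le2G(|x|)$. The better mechanism therefore achieves $2\Psi$.

If $\omega<1$, then $|x^+|\ge|x|-n\tau$ and $n\tau G(|x|)\le\omega$. So $G(|x^+|)\le G(|x|)/(1-\omega)$, and the lottery achieves $\Psi/(1-\omega)$. ∎

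### J. Proof of Corollary 1

Let $R_1=n^{-(k-1)/(k+1)}$ and $R_2=n^{2/k-1}\tau^{1/k}$. Both are at most $1$, and $R_1\ge1/n$. By Theorem 7, it suffices to estimate $\Psi$.

Setting all coordinates equal to $y$ gives
$$\Psi\le\frac1{ny}+O\big(n\min\{y^k,\tau y^{k-1}\}\big).$$
The choice $y=\min\{b,n^{-2/(k+1)}\}$ yields $O(R_1)$. The choice $y=\min\{b,(n^2\tau)^{-1/k}\}$ yields $O(\max\{1/n,R_2\})$.

Conversely, $\Psi\ge1/(1+nb)$. Take any $x$ with total $X$, and split it into $x^-$ and $x^+$ as above. If $|x^-|\ge X/2$, Jensen's inequality gives $K(x)=\Omega(n^{1-k}X^k)$. If $|x^+|\ge X/2$, it gives $K(x)=\Omega(\tau n^{2-k}X^{k-1})$, since $k\ge2$.

Put $R=R_1$ in the first case and $R=R_2$ in the second. If $X\le1/R$, then $G(X)\ge R/2$. If $X>1/R$, then $K(x)=\Omega(R)$. Hence $\Psi=\Omega(\min\{R_1,R_2\})$.

Finally, (13) with $x=(b,\dots,b)$ gives $V\le\sigma^2/n+O(n\tau)$, while $V\ge1/(\tau+nb)$. This proves the last claim. ∎
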